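# Joint Edge-Model Sparse Learning is Provably Insensitive to the Number of Patterns: Tight Bounds for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge sampling and neuron pruning are often combined to lower the cost of training graph neural networks (GNNs). Zhang et al. (2023) gave a zero-error guarantee for this combination in a max-pooling GNN whose node features are noisy copies of $L$ patterns. Their width and sample complexity are quadratic in $L$, their iteration count is linear in $L$, and the noise must be below $1/L$. We remove $L$ from all four requirements. The network may be pruned to one neuron per class, in which case it tolerates constant noise and learns from $\tilde O(\alpha^{-2})$ labels. Here $\alpha$ is the probability of sampling a class-relevant neighbor. We also prove lower bounds on the width, iterations and labels that match up to logarithmic factors at every pruning rate. With $r$ sampled neighbors, the dense network can need $\tilde\Omega(r^2)$ times as many labels as the pruned one.

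## 1 Introduction

The cost of training a GNN grows with the number of aggregated neighbors and with the number of neurons. Neighbor sampling (Hamilton et al., 2017) reduces the first, and magnitude pruning with rewinding (Frankle & Carbin, 2019) reduces the second. The two work well together in practice (Chen et al., 2021).

Zhang et al. (2023) analyzed the combination when two of $L$ orthogonal patterns determine the labels. As far as we know, theirs remains the best guarantee for this problem. Following Brutzkus & Globerson (2021), they track "lucky" neurons, which initially prefer the correct pattern to all the others. Only about $1/L$ of the neurons are lucky, so every bound deteriorates as irrelevant patterns are added, although a neuron sees only $r$ neighbors at a time. Moreover, a comparison of two sufficient conditions leaves open whether the dense network really needs more data than the pruned one.

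**Contributions.** We determine the width, the number of iterations and the number of labels that this method needs, up to logarithmic factors. Let $s\le\min\{r,L\}$ bound the number of distinct patterns in a sampled neighborhood that contains a class-relevant node. For noise level $\sigma$ and pruning rate $\beta$, put
$$\kappa=s\,r^{11\sigma},\qquad \gamma=\max\{1,(1-\beta)\kappa\}.\tag{1}$$
Thus $\kappa=\Theta(s)$ whenever $\sigma\log r=O(1)$. The table compares the results for a constant step size and initialization scale, omitting constants and logarithms.

| | Zhang et al. (2023) | Sufficient (Theorem 1) | Necessary (Theorem 2, where $\kappa\asymp s$) |
|---|---|---|---|
| Width | $L^2$ | $\kappa$ | $\kappa$ |
| Labels | $(1+r^2)(1-\beta)^2L^2/\alpha^2$ | $\gamma^2/\alpha^2$ | $\gamma^2/\alpha^2$ |
| Iterations | $(1-\beta)L/\alpha$ | $\gamma/\alpha$ | $\gamma/\alpha$ |
| Noise allowed | $1/L$ | $1/\gamma$ | |
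| Pruning rate | $\beta<1-1/L$ | any | |

The factor $1+r^2$ accounts for dependence between neighborhoods. Under the dependence hypothesis of Zhang et al., our label bound acquires the same factor. It disappears for randomly labeled nodes in a large graph (Lemma 3).

## 2 Graph Neural Networks: Formulation and Algorithm

### 2.1 Problem Formulation

Each node $v\in\mathcal V$ has a feature $x_v\in\mathbb R^d$ and a label $y_v\in\{\pm1\}$. Labels are observed on $\mathcal D\subseteq\mathcal V$. Let $X_v$ be the set of features of $v$ and its neighbors. ReLU followed by max pooling gives
$$h(w;X)=\max_{x\in X\cup\{0\}}\langle w,x\rangle .$$
Its (sub)gradient $M(w;X)$ is the maximizer, with ties broken lexicographically.

We use the parametrization in which Zhang et al. prove their theorem. There are $K$ neurons $w_j$ with a positive output weight and $K$ neurons $u_j$ with a negative one. Pruning keeps index sets $\mathcal K_+,\mathcal K_-$, each of size $k=(1-\beta)K\in\{1,\dots,K\}$. The output and the generalization error are
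$$g(X)=\frac1k\sum_{j\in\mathcal K_+}h(w_j;X)-\frac1k\sum_{j\in\mathcal K_-}h(u_j;X),\qquad I=\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\big(1-y_v\,g(X_v)\big)_+ .$$
So $I=0$ means that every node is classified with margin one from its full neighborhood.

### 2.2 Learning via Joint Edge and Model Sparsification

Batch $t$ consists of $m_t$ pairs, each formed by a positive and a negative labeled node. At most $r$ neighbors of each node are sampled, giving feature sets $(X_i^+,X_i^-)$. An SGD step on the linear loss is
$$w^{(t+1)}=w^{(t)}+\frac{\eta_t}{m_t}\sum_{i=1}^{m_t}\Big[M(w^{(t)};X_i^+)-M(w^{(t)};X_i^-)\Big].\tag{2}$$
The neurons $u_j$ follow the same rule with the classes exchanged.

**Algorithm 1.**

1. *Initialization.* Draw all neurons from $\mathcal N(0,\delta^2I_d)$, independently of each other, of the data and of the sampler.
2. *Pre-training.* Take five steps (2), with step sizes $\eta',\eta'/2,\eta'/2,\eta'/2,\eta'/2$.
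3. *Pruning.* For each sign, keep the $k$ neurons of largest Euclidean norm.
4. *Re-training.* Rewind these neurons to their initial values and take $T$ steps (2) with step size $\eta$.

Within a stage, the batches are disjoint subsets of $\mathcal D$. The two stages may share labeled nodes and may sample edges afresh.

This is the procedure of Zhang et al., with class-balanced batches and a separate step-size schedule for pre-training. Remark 1 shows that their pre-training schedule has to be changed in high dimension. For $\beta=0$, steps 2 and 3 play no role.

## 3 Theoretical Analysis

### 3.1 Takeaways of the Theoretical Findings

**(T1) Only patterns that are sampled together compete.** The width, labels and iterations depend on $s$, and on neither $L$ nor $d$. Edge sampling helps because it enforces $s\le r$.

**(T2) One neuron per class is a winning ticket.** Five pre-training steps find it. For $k=1$ we have $\gamma=1$, so constant noise is allowed and $\tilde O(\alpha^{-2})$ labels suffice, including those used to find the mask.

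**(T3) The gain from pruning is real, and it saturates.** The worst-case number of labels falls as $(1-\beta)^2$ until $1-\beta\approx1/s$. Beyond that point, no choice of mask improves its order.

### 3.2 Formal Theoretical Results

**Data model.** The class-relevant patterns $p_+,p_-$ are orthonormal. The class-irrelevant patterns form a set $\mathcal P_N$ of arbitrary size $L-2$. They are orthogonal to $p_\pm$, have norm at most one, and have pairwise inner products at least $-\sigma$. Orthonormal patterns are a special case. A *feature* is a pattern plus a noise vector of norm at most $\sigma$.

A *context* $\omega=(B,Z)$ describes a sampled neighborhood with its class erased. It consists of a set $B$ of class-irrelevant features and a possibly empty set $Z$ of noise vectors, with $|B|+|Z|\le r$. Inserting the class $y$ gives
$$X_y(\omega)=B\cup(p_y+Z).$$
Fix an arbitrary distribution of contexts, and let $\alpha=\mathbb P(Z\ne\emptyset)>0$. Let $s$ be the least integer such that $B$ involves at most $s-1$ patterns whenever $Z\neq\emptyset$. We make two assumptions.

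**(A1)** Each $X_v$ contains a feature with pattern $p_{y_v}$ and none with pattern $p_{-y_v}$.

**(A2)** For every pair and each $y$, the conditional law of $X_i^y$, given the earlier pairs of the same stage, is within total variation distance $\varepsilon$ of the law of $X_y(\omega)$.

Assumption (A2) says that the background and the noise carry no label information. Zhang et al. use this property in the proofs of their Lemmas 2 and 4, and we make it explicit. Lemma 3 derives (A2) in two graph models. Features within a neighborhood may be arbitrarily dependent, and the noise need not be centered.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Assume (A1) and (A2), and let $\delta,\eta>0$, $q\ge2$ and $k\in\{1,\dots,K\}$. With $\kappa,\gamma$ as in (1), suppose*
$$\sigma\le \frac c\gamma,\qquad \varepsilon\le \frac{c\alpha}\gamma,\qquad K\ge C\kappa\log q,\qquad \eta'\ge \frac{C\delta}{\alpha}\sqrt{d+\log(Kq)}.$$
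*Put $m=C\alpha^{-2}\log(KTq)$ and $\Lambda=1+\delta\sqrt{\log(K|\mathcal V|q)}$. Suppose further that*

**(C1)** *each pre-training batch has at least $m$ pairs, and the re-training batches satisfy*
$$m_t\ge m\Big(\frac1{t+1}+\frac{\gamma^2}T\Big),\qquad 0\le t<T;$$

**(C2)** *the number of re-training iterations satisfies*
$$T\ge C\gamma\Big(1+\frac{\Lambda}{\eta\alpha}\Big).$$

*Then Algorithm 1 returns a model with $I=0$, with probability at least $1-q^{-10}$.*

Summing the batch sizes shows that (C1) can be met with
$$|\mathcal D|=O\big(\alpha^{-2}(\gamma^2+\log T)\log(KTq)+T\big).$$
For constant $\eta,\delta$ and the least admissible $T$, this is $\tilde O(\gamma^2/\alpha^2)$. In the range $\sigma<1/L$, $\beta<1-1/L$ of Zhang et al., we have $\gamma=O(\min\{r,(1-\beta)L\})$ as long as $\log r=O(L)$.

**Theorem 2.** *There are absolute constants $c',C'>0$ with the following property. Let $4\le s\le r$, $0<\alpha\le c'$, $q\ge C'$, and $\gamma_0=\max\{1,(1-\beta)s\}$. For every number of labeled pairs, there is an instance of (A1) and (A2) with $\varepsilon=0$ and $\sigma=1/r$ on which the following holds.*

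*Take $\delta\le c'/\sqrt{\log(Kr)}$, any $\eta>0$ and $T\ge1$, and any re-training batches fixed in advance. Choose $\mathcal K_\pm$ by any rule. If $\mathbb P(I=0)\ge1-1/q$, then*
$$K\ge c's\log q,\qquad T\ge \frac{c'\gamma_0}{\eta\alpha},\qquad |\mathcal D|\ge \frac{c'\gamma_0^2\log q}{\alpha^2}.$$

On this instance $\kappa\asymp s$ and $\gamma\asymp\gamma_0$. When $r$ is a large constant multiple of $s$, the noise condition of Theorem 1 holds for every $\beta$. For $\eta\le1/\alpha$ and a constant initialization bound, the iteration bounds then match up to logarithms. For constant $\eta$, so do the bounds on width and labels. In particular, dense training needs $\Omega(r^2\alpha^{-2})$ labels, whereas $k=1$ needs $\tilde O(\alpha^{-2})$.

Theorem 2 concerns the update (2), and is not a lower bound for all learning algorithms. Its instance uses slightly non-orthogonal patterns and a sampler that shares randomness within a pair. Theorem 1 allows both.

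### 3.3 Technical Contributions

First, we call a neuron lucky when the relevant feature wins the pooling in *most sampled neighborhoods*. Such a neuron may still prefer many irrelevant patterns, so its winning rate has to be tracked throughout training.

Second, we derive an exact form of the expected gradient. The device of exchanging $p_+$ and $p_-$ in a fixed background appears in Zhang et al. We observe that the two resulting winning events are nested. This bounds the total drift of every neuron toward irrelevant features, without a sum over patterns.

Third, an energy estimate turns a large pre-trained norm into a statement about the *initial* weights. The mask therefore remains useful under fresh sampling, and finding it costs $\tilde O(\alpha^{-2})$ labels. The pruning lemma of Zhang et al. (their Lemma 7) uses $\alpha^{-2}(1+r^2)L^2\log q$.

### 3.4 The Proof Sketch

We describe the neurons $w_j$. The statements for $u_j$ follow by exchanging the classes. Define the *winning rate*
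$$\pi(w)=\mathbb P\big(M(w;X_+(\omega))\in p_++Z\ \big|\ Z\ne\emptyset\big).$$
A neuron is *lucky* if $\pi(w^{(0)})\ge0.99$, and *useful* if $\pi(w^{(0)})\ge3/5$.

Let $\xi$ be the largest absolute inner product of an initial neuron with a node feature or with $p_\pm$. Let $\lambda\le10^{-5}$ be a small absolute constant, fixed in the proof of Proposition 3. We choose $c\le\lambda/12$, and then $C$ sufficiently large. All three propositions assume the hypotheses of Theorem 1. The last two hold on the concentration event of Lemma 2.

**Proposition 1.** *Each neuron is lucky with probability at least $1/(1600\kappa)$.*

**Proposition 2.** *After re-training:*

*(a) a useful neuron satisfies $\langle w^{(T)},x_v\rangle\ge\eta\alpha T/2-\xi$ whenever $x_v$ has pattern $p_+$;*

*(b) every neuron satisfies $\langle w^{(T)},x_v\rangle\le5\xi+\eta\alpha(1+10\lambda T/\gamma)$ whenever $x_v$ has any other pattern.*

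**Proposition 3.** *After pre-training, every lucky neuron has a larger norm than every neuron that is not useful.*

By Propositions 1 and 3, a fraction $\Omega(1/\gamma)$ of the kept neurons is useful. By Proposition 2, these neurons outweigh all neurons of the opposite sign at every node. The appendices give complete proofs.

## 4 Conclusions

In this model, the cost of joint edge-model sparse learning is governed by the number of patterns that compete within one sampled neighborhood. The resulting bounds on width, iterations and labels are tight up to logarithms, and they separate pruned from dense training. We do not know whether the noise threshold $1/\gamma$ is optimal. Deeper networks and several passes over the labels within a stage also remain open.

# Supplementary Materials

## A Related Works

**Max-pooling networks on structured data.** Yu et al. (2019) study the same linear loss with irrelevant patterns drawn uniformly from a sphere. Their population guarantee is dimension-free, but its running time is exponential in the number of patches and its noise tolerance is exponentially small. Brutzkus & Globerson (2021) use lucky filters to obtain error $O(\sqrt{d/n})$ from $n$ samples, at width of order $d^3$. Neither paper analyzes sampling or pruning.

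**Sparse learning.** Later analyses of related data models keep a polynomial dependence on the number of patterns or pattern groups. Examples are Chowdhury et al. (2023) for patch routing and Li et al. (2024) for graph transformers. Sun et al. (2025) treat edge sparsification with jumping connections, without neuron pruning. Vural & Erdogdu (2024) separate pruning-based from standard training through a different mechanism, the sparsity of the target directions in index models.

## B Notations

Write $x\succ x'$ if $\langle w,x-x'\rangle>0$, or if this inner product is zero and $x-x'$ is lexicographically positive. This total order is invariant under translations and under positive scaling of $w$. The vector $M(w;X)$ is the greatest element of $X\cup\{0\}$.

Define $\pi'(w)$ like $\pi(w)$, with $X_-$ and $p_-$ in place of $X_+$ and $p_+$. The normalized drift is
$$\nu(w)=\alpha^{-1}\,\mathbb E\big[M(w;X_+(\omega))-M(w;X_-(\omega))\big].$$
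In either stage, define the error $e_t$ by writing (2) as
$$w^{(t+1)}=w^{(t)}+\eta_t\alpha\big(\nu(w^{(t)})+e_t\big),\tag{3}$$
and put $\pi_t=\pi(w^{(t)})$ and $\pi'_t=\pi'(w^{(t)})$.

The update of a neuron involves no other neuron. We therefore define re-training trajectories for all $2K$ neurons, kept or not. These trajectories do not depend on the mask, so no independence between the stages is needed.

## C Useful Lemmas

Lemma 1 describes the drift.

**Lemma 1.** *Let $\sigma\le0.01$. For every $w$, there are $\bar p\in\operatorname{conv}(\mathcal P_N\cup\{0\})$ and $\bar z$ with $\|\bar z\|\le2\sigma$ such that*
$$\nu=\pi p_+-\pi'p_--(\pi-\pi')(\bar p+\bar z).\tag{4}$$
*Let $x$ be a feature with pattern $p_+$, and let $x'$ be zero or a feature with another pattern. Then:*

*(a) $\|\nu\|^2\le2-2\pi+2\pi^2+6\sigma\le2+6\sigma$.*

*(b) $\langle\nu,x\rangle\ge\pi-4\sigma$ and $\langle\nu,x'\rangle\le(\pi'-\pi)_++5\sigma$. Hence $\langle\nu,x-x'\rangle\ge2\pi-1-9\sigma$.*

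*(c) $\langle\nu,p_+-p_-\rangle\ge|\pi-\pi'|/2$. If $\pi'>\pi$, then $\langle w,p_+-p_-\rangle\le0$.*

*(d) $\langle w,\nu\rangle\le(\langle w,p_+\rangle)_++\sigma\|w\|$.*

Lemma 2 controls the initialization and the sampling error.

**Lemma 2.** *Under the hypotheses of Theorem 1, the following hold for all $2K$ neurons with probability at least $1-q^{-10}/2$. Here $C_0$ is an absolute constant independent of $C$.*

*(a) $\xi\le C_0\Lambda$ and $\|w^{(0)}\|\le\lambda\eta'\alpha$.*

*(b) In pre-training, $\|e_t\|\le\lambda$ for $0\le t\le4$.*

*(c) In re-training, $\|\sum_{j<t}e_j\|\le\lambda\min\{t,T/\gamma\}$ for $0\le t\le T$.*

Lemma 3 relates (A2) to the graph.

**Lemma 3.** *(a) Suppose the sample at each labeled node $v$ has the law of $X_{y_v}(\omega)$, and the samples have a known dependency graph with degrees less than $\Delta$. Then $n$ labeled nodes per class contain $\lfloor n/(2\Delta)\rfloor$ pairs that satisfy (A2) with $\varepsilon=0$.*

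*(b) Fix a graph of maximum degree $R$, its labels and its class-relevant nodes, with at least $n$ nodes in each class. Suppose that:*

- *the features are independent, the irrelevant ones share one law, and the noise vectors of the relevant ones share one law;*
- *each call of the sampler uses fresh randomness and ignores the feature values;*
- *the numbers of relevant and irrelevant nodes sampled at a uniform node of a class have the same joint law for both classes.*

*If the labeled nodes are drawn uniformly without replacement from each class and used in random order, then (A2) holds with $\varepsilon\le|\mathcal D|(1+r(R+1))/n$.*

Zhang et al. work with identically distributed, partly dependent samples as in (a), taking $\Delta=1+r^2$.

## D Proof of Main Theorem

### D.1 Proof of Proposition 1

By scale invariance, take $\delta=1$. Write $w^{(0)}=Gp_++w^\perp$, where $G\sim\mathcal N(0,1)$ is independent of $w^\perp\perp p_+$. Let $\bar\Phi$ be the Gaussian tail, and define $\tau_n$ by $\bar\Phi(\tau_n)=1/(400n)$. Then
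$$2\le\tau_s\le\tau_r\le\sqrt{2\log(400r)}.$$

Fix a context with $Z\neq\emptyset$, and let $z_0$ be the lexicographically first element of $Z$. Call the context *regular* if both of the following hold:

- $\langle w^\perp,p\rangle\le\tau_s$ for every pattern $p$ occurring in $B$;
- $\langle w^\perp,z\rangle\le\sigma\tau_r$ for $z=-z_0$ and for every noise vector $z$ occurring in $B$.

These conditions involve at most $s$ and at most $r$ vectors, respectively. The context is therefore irregular with probability at most $1/200$ over $w^\perp$. By Fubini's theorem and Markov's inequality, with probability at least $1/2$ over $w^\perp$ we have
$$\mathbb P_\omega(\text{regular}\mid Z\ne\emptyset)\ge0.99 .$$

Let $\tau^*=(\tau_s+2\sigma\tau_r)/(1-2\sigma)$. If $G>\tau^*$, every regular context satisfies
$$\langle w^{(0)},p_++z_0\rangle\ge(1-\sigma)G-\sigma\tau_r>\sigma G+\tau_s+\sigma\tau_r\ge h(w^{(0)};B).$$
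So the neuron is lucky with probability at least $\bar\Phi(\tau^*)/2$.

Since $\sigma\le0.01$, we have $\tau^*-\tau_s\le4.1\sigma\tau_r$. On $[\tau_s,\tau^*]$, the Mills ratio bound gives $-(\log\bar\Phi)'(x)\le x+1/x\le1.3\tau_r$. Hence
$$\bar\Phi(\tau^*)\ge\frac{e^{-5.5\sigma\tau_r^2}}{400s}\ge\frac{(400r)^{-11\sigma}}{400s}\ge\frac1{800\kappa}.\qquad\blacksquare$$

### D.2 Proof of Proposition 2

(a) We show by induction that $\pi_t\ge3/5$. Suppose this holds at all times before $t\ge1$. For $x,x'$ as in Lemma 1, we have $\|x-x'\|\le3$. Equation (3), Lemma 1(b) and Lemma 2(c) give
$$\langle w^{(t)}-w^{(0)},x-x'\rangle\ge\eta\alpha t\,(1/5-9\sigma-3\lambda)>0 .$$
Thus a relevant feature that beats $B\cup\{0\}$ at time $0$ also does so at time $t$. It follows that $\pi_t\ge\pi_0\ge3/5$. Applying the same two lemmas to $x_v$ gives
$$\langle w^{(T)},x_v\rangle\ge-\xi+\eta\alpha T(3/5-4\sigma-2\lambda)\ge\eta\alpha T/2-\xi .$$

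(b) We first show that
$$\sum_{t<T}(\pi'_t-\pi_t)_+\le1+\frac{4\xi}{\eta\alpha}+\frac{3\lambda T}\gamma .\tag{5}$$
If the sum is nonzero, let $t_*<T$ be the last time at which $\pi'_t>\pi_t$. Both parts of Lemma 1(c), together with Lemma 2(c), give
$$0\ge\langle w^{(t_*)},p_+-p_-\rangle\ge-2\xi+\eta\alpha\Big(\frac12\sum_{t<t_*}|\pi_t-\pi'_t|-\frac{\sqrt2\lambda T}{\gamma}\Big).$$
The term at $t_*$ is at most one, and the later terms vanish. This proves (5). By Lemma 1(b) and Lemma 2(c),
$$\langle w^{(T)},x_v\rangle\le\xi+\eta\alpha\Big(\sum_{t<T}(\pi'_t-\pi_t)_++5\sigma T+\frac{2\lambda T}\gamma\Big).$$
Substituting (5) and $\sigma\le\lambda/\gamma$ proves the claim. $\blacksquare$

### D.3 Proof of Proposition 3

Let $\hat w_t=w^{(t)}/(\eta'\alpha)$ during pre-training. By scale invariance,
$$\hat w_{t+1}=\hat w_t+\theta_t\big(\nu(\hat w_t)+e_t\big),\qquad\theta_0=1,\quad\theta_1=\dots=\theta_4=\tfrac12 .$$
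Each of $\|\hat w_0\|$, $\|e_t\|$ and $\sigma$ is at most $\lambda$. By Lemma 1(a), $\|\hat w_t\|\le5$ for $t\le5$, so all constants in $O(\lambda)$ below are absolute. Equation (4) gives
$$\langle\hat w_t,p_+\rangle=\sum_{j<t}\theta_j\pi_j+O(\lambda).\tag{6}$$

*Lucky neurons.* Lemma 1(b) gives
$$\langle\hat w_t,x-x'\rangle\ge\sum_{j<t}\theta_j(2\pi_j-1)-O(\lambda).$$
If $\pi_0\ge0.99$ and $\lambda$ is small, induction shows that the right side is positive and that $\pi_t=1$, for $t=1,\dots,4$. By (6),
$$\|\hat w_5\|^2\ge2.99^2-O(\lambda)\ge8.94-O(\lambda).$$

*Arbitrary neurons.* Lemma 1(a) gives $\|\hat w_1\|^2\le2-2\pi_0+2\pi_0^2+O(\lambda)$. For $1\le t\le4$, Lemma 1(a), Lemma 1(d) and (6) give
$$\|\hat w_{t+1}\|^2-\|\hat w_t\|^2=\langle\hat w_t,\nu(\hat w_t)\rangle+\tfrac14\|\nu(\hat w_t)\|^2+O(\lambda)\le\pi_0+\frac{t-1}2+\frac12+O(\lambda).$$
Summing, we obtain
$$\|\hat w_5\|^2\le7+2\pi_0+2\pi_0^2+O(\lambda).$$
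If $\pi_0<3/5$, this is at most $8.92+O(\lambda)$. We fix $\lambda$ small enough to keep it strictly below the bound for lucky neurons. $\blacksquare$

### D.4 Proof of Theorem 1

By Proposition 1 and the Chernoff bound, each sign has at least $K/(3200\kappa)$ lucky neurons, except with probability $2e^{-K/(12800\kappa)}\le q^{-10}/2$. Assume this event and the event of Lemma 2.

Fix a sign. By Proposition 3, either all kept neurons are useful or all lucky neurons are kept. In both cases, the useful fraction of the kept neurons is at least
$$\min\Big\{1,\frac1{3200(1-\beta)\kappa}\Big\}\ge\frac1{3200\gamma}.$$

Let $y_v=+1$. By (A1), $X_v$ contains a feature with pattern $p_+$ and none with pattern $p_-$. Apply Proposition 2(a) to the useful $w_j$, use $h\ge0$ for the other $w_j$, and apply Proposition 2(b) with the classes exchanged to every $u_j$. This gives
$$g(X_v)\ge\frac{\eta\alpha T}{\gamma}\Big(\frac1{6400}-10\lambda\Big)-6\xi-\eta\alpha .$$
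We have $\lambda\le10^{-5}$ and $\xi\le C_0\Lambda$, while (C2) gives $\eta\alpha T/\gamma\ge C(\eta\alpha+\Lambda)$. Hence $g(X_v)\ge1$ for large $C$. Negative nodes are symmetric, so $I=0$. $\blacksquare$

## E Proof of the Lower Bounds

We use three standard facts about $S=\sum_{i\le n}a_i\epsilon_i$, where the $\epsilon_i$ are independent uniform signs.

- **(F1)** (Montgomery-Smith, 1990.) Let $\|a\|_{(\tau)}=\inf\{\|a'\|_1+\tau\|a''\|_2:a=a'+a''\}$. There is an absolute $C_1\ge1$ such that $\mathbb P(S\ge\|a\|_{(\tau)}/C_1)\ge C_1^{-1}e^{-C_1\tau^2}$ for all $\tau>0$.
- **(F2)** (One-sided Kolmogorov inequality.) For $z>0$, all partial sums are at most $z$ with probability at least $z^2/(\|a\|_2^2+z^2)$.
- **(F3)** (Harris, 1960.) If two events $E,F$ are increasing in every $\epsilon_i$, then $\mathbb P(E\cap F)\ge\mathbb P(E)\mathbb P(F)$.

**The instance.** Take orthonormal vectors $p_+,p_-$, $b_1,\dots,b_{s-1}$, and $o_{i,j}$ for $i\in\{1,2\}$ and $j\le r$. Put
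$$B=\{b_1,\dots,b_{s-1}\},\qquad J_i=\Big\{o_{i,j}-\frac1r\sum_{l\le r} o_{i,l}:\ j\le r\Big\}.$$
The vectors of $J_i$ sum to zero. They have squared norm $1-1/r$ and pairwise inner products $-1/r$. There is no feature noise.

A clique of class $y$ and type $i$ carries the features $\{p_y\}\cup B\cup J_i$. The graph has one unlabeled clique for each $(y,i)$. In addition, each labeled node lies in its own clique, whose type is independent and uniform.

For each pair, the sampler tosses one coin with heads probability $\alpha$. On heads, each of the two nodes receives $\{p_y\}\cup B$ for its own class $y$. On tails, each receives the set $J_i$ of its own clique. Assumptions (A1) and (A2) hold with $\sigma=1/r$ and $\varepsilon=0$.

**Most neurons are frozen.** Let $H=\operatorname{span}(\{p_+,p_-\}\cup B)$. Call a neuron *awake* if its initial maximizer on $\{p_+,p_-\}\cup B$ is $p_+$ or $p_-$. By symmetry, this has probability at most $2/s$.

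Tails pairs do not change the component of a neuron in $H$. For a neuron that is not awake, the two terms of every heads pair cancel. By induction, its component in $H$ never changes.

Let $A$ be the sum, over the re-training steps, of the fraction of heads pairs in the batch. Then $\mathbb EA=\alpha T$. Each coordinate in $H$ moves by at most $\eta A$ in total, so every neuron of either sign satisfies
$$h\big(w^{(T)};\{p_+,p_-\}\cup B\big)\le\xi+\eta A\cdot\mathbf 1[\text{awake}].\tag{7}$$

Let $N$ be the number of awake neurons, and let $f=\min\{1,N/k\}$. For every mask, $f$ bounds the awake fraction of the kept neurons of each sign. Also $\mathbb Ef\le4/\gamma_0$, and $f$ is independent of $A$. A Gaussian union bound and Markov's inequality show that, for small $c'$, the event
$$\mathcal E=\{\xi<1/2,\quad fA\le40\alpha T/\gamma_0,\quad A\le T/2\}$$
has probability at least $0.7$. It depends only on the initialization and the re-training coins.

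**Width and iterations.** Let $Y_\pm=\{p_\pm\}\cup B\cup J_1$. Zero error requires $g(Y_+)\ge1$ and $g(Y_-)\le-1$. A neuron that is not awake takes equal values on $Y_+$ and $Y_-$. By (7), $I=0$ therefore implies
$$2\le g(Y_+)-g(Y_-)\le2f(\xi+\eta A).\tag{8}$$

Inequality (8) fails when $N=0$, which has probability at least $(1-2/s)^{2K}\ge e^{-8K/s}$. Thus $K\ge(s/8)\log q$.

The event $\mathcal E$ intersects $\{I=0\}$. On the intersection, (8) gives $2\le1+80\eta\alpha T/\gamma_0$. Thus $T\ge\gamma_0/(80\eta\alpha)$.

**Labels.** Condition on an initialization and coins in $\mathcal E$. Define
$$\zeta_t=\frac\eta{m_t}\sum_i\big(\mathbf 1[X_i^+=J_1]-\mathbf 1[X_i^-=J_1]\big),\qquad S_t=\sum_{j<t}\zeta_j,\qquad Q=\max_{0\le t\le T}(S_t-S_T).$$
In $\operatorname{span}J_1$, step $t$ adds $\zeta_tM(w^{(t)};J_1)$ to a positive neuron and $-\zeta_tM(u^{(t)};J_1)$ to a negative one. These maximizers lie in $J_1$, because its elements are nonzero and sum to zero.

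For a positive neuron, evaluating at the previous maximizer gives
$$h(w^{(t+1)};J_1)\ge h(w^{(t)};J_1)+(1-1/r)\zeta_t .$$
Hence $h(w^{(T)};Y_-)\ge(1-1/r)S_T$.

For a negative neuron and $x\in J_1$, put $\psi_x(t)=\langle u^{(t)},x\rangle-S_t/r$. Step $t$ changes one largest $\psi_x$ by $-\zeta_t$ and leaves the others fixed. Since all $\psi_x(0)\le\xi$, at most one of them exceeds $\xi$ at any time. The excess $Q_t=(\max_x\psi_x(t)-\xi)_+$ thus satisfies
$$Q_0=0,\qquad Q_{t+1}\le(Q_t-\zeta_t)_+ .$$
Unrolling this recursion, which is Lindley's recursion from queueing theory, gives $Q_T\le Q$. So $h(u^{(T)};J_1)\le\xi+Q+S_T/r$. Together with (7) and $h(u;X\cup X')\le h(u;X)+h(u;X')$, this shows that every mask satisfies
$$g(Y_-)\ge(1-2/r)S_T-Q-2\xi-\eta fA.\tag{9}$$

Each tails pair at step $t$ contributes two independent uniform signs of weight $\eta/(2m_t)$ to $S_T$. Hence $S_T=\sum_ia_i\epsilon_i$, with at most $|\mathcal D|$ positive weights and $\|a\|_1=\eta(T-A)\ge\eta T/2$. Set
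$$\vartheta=320C_1\alpha/\gamma_0,\qquad\tau=1+\vartheta\sqrt{|\mathcal D|},\qquad z=\|a\|_{(\tau)}/C_1 .$$
For small $c'$ we have $\vartheta\le1$. The triangle and Cauchy–Schwarz inequalities then give $\|a\|_{(\tau)}\ge\max\{\|a\|_2,\vartheta\|a\|_1\}$. In particular,
$$z/4\ge40\eta\alpha T/\gamma_0\ge\eta fA .$$

If $S_T\ge z$ and $Q\le z/4$, then (9) and $r\ge4$ give $g(Y_-)>-1$, so $I>0$. Both events are increasing in the signs. By (F2), applied to the reversed and negated walk, the second has probability at least $1/(1+16C_1^2)$. Facts (F1) and (F3) now yield
$$\frac1q\ge\mathbb P(I>0)\ge\frac{0.7}{C_1(1+16C_1^2)}\exp\big(-2C_1-2C_1\vartheta^2|\mathcal D|\big).$$
For $q\ge C'$ with $C'$ large, this gives $|\mathcal D|\ge\log q/(4C_1\vartheta^2)$. Theorem 2 follows. $\blacksquare$

**Remark 1 (pre-training must depend on the dimension).** Embed the instance in $\mathbb R^d$ and let $d\to\infty$, keeping $\delta$, the pre-training schedule and all other parameters fixed. The components of the neurons orthogonal to the data never move. Their squared norms are independent scaled $\chi^2$ variables whose pairwise gaps diverge in probability.

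With probability tending to one, magnitude pruning thus returns the mask determined by these components alone. That mask is independent of $A$ and of which neurons are awake. If $N$ counts only the awake neurons in it, then $\mathbb Ef\le4/s$. In the limit, the lower bounds therefore hold with $\gamma_0=s$, and pruning gains nothing. The iteration bound does not use the geometry of $J_i$, so for iterations this also applies to orthonormal patterns.

## F Proof of Useful Lemmas

### F.1 Proof of Lemma 1

Contexts with $Z=\emptyset$ contribute nothing to $\nu$, so condition on $Z\ne\emptyset$. Let $b^*=M(w;B)$, let $z^*$ be the $\succ$-greatest element of $Z$, and let $E_\pm=\{p_\pm+z^*\succ b^*\}$. These events have probabilities $\pi$ and $\pi'$, and
$$M(w;X_+)-M(w;X_-)=\mathbf 1_{E_+}p_+-\mathbf 1_{E_-}p_--(\mathbf 1_{E_+}-\mathbf 1_{E_-})(b^*-z^*).$$
If $p_+\succ p_-$, then $E_-\subseteq E_+$. Otherwise $E_+\subseteq E_-$. This proves the second part of (c).

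It also shows that $\mathbf 1_{E_+}-\mathbf 1_{E_-}$ never changes sign. Taking expectations gives (4), where $\bar p+\bar z$ is the conditional mean of $b^*-z^*$ on $E_+\triangle E_-$. If that event is null, take $\bar p=\bar z=0$.

Let $\nu_0=\pi p_+-\pi'p_--(\pi-\pi')\bar p$, so that $\|\nu-\nu_0\|\le2\sigma|\pi-\pi'|$.

(a) We have $\|\nu_0\|^2\le\pi^2+\pi'^2+(\pi-\pi')^2$. The right side is convex in $\pi'\in[0,1]$. Its endpoint values are $2\pi^2$ and $2-2\pi+2\pi^2$, and the second is the larger. Replacing $\nu_0$ by $\nu$ adds at most $4\sqrt2\sigma+4\sigma^2\le6\sigma$.

(b) For any feature $p+z$,
$$|\langle\nu,p+z\rangle-\langle\nu_0,p\rangle|\le2\sigma+\sigma\|\nu\|\le4\sigma .$$
Now $\langle\nu_0,p_+\rangle=\pi$ and $\langle\nu_0,p_-\rangle\le0$. For $p\in\mathcal P_N$ we have $\langle\bar p,p\rangle\in[-\sigma,1]$, so $\langle\nu_0,p\rangle\le(\pi'-\pi)_++\sigma$. The last claim follows from $(\pi'-\pi)_+\le1-\pi$.

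(c) By (4), $\langle\nu,p_+-p_-\rangle\ge\pi+\pi'-2\sqrt2\sigma|\pi-\pi'|\ge|\pi-\pi'|/2$.

(d) For each context,
$$h(w;X_+)-h(w;X_-)\le h(w;X_+)-h(w;B)\le(\langle w,p_+\rangle)_++\sigma\|w\| .$$
The conditional mean of the left side is $\langle w,\nu\rangle$. $\blacksquare$

### F.2 Proof of Lemma 2

The initialization is independent of the features. Gaussian tail bounds and a union bound show that, with probability at least $1-q^{-10}/4$, we have $\xi\le C_0\Lambda$ and all initial norms are at most $C_0\delta\sqrt{d+\log(Kq)}$. Part (a) then follows from the condition on $\eta'$.

For (b) and (c), we use Theorem 3.5 of Pinelis (1994). It states that martingale differences in a Hilbert space with $\|d_i\|\le c_i$ satisfy
$$\mathbb P\Big(\Big\|\sum_id_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_ic_i^2}\Big).$$

Fix a neuron and a stage. Reveal the initialization, and then the pairs one at a time. Each summand of (2) has norm at most $3$. By (A2), its conditional mean differs from $\alpha\nu(w^{(t)})$ by at most $4(1+\sigma)\varepsilon\le6\varepsilon$. After centering and division by $m_t$, it is a martingale difference of norm at most $6/m_t$. For every interval $\mathcal T$ of steps, it follows that
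$$\mathbb P\Big(\alpha\Big\|\sum_{j\in\mathcal T}e_j\Big\|>6\varepsilon|\mathcal T|+x\Big)\le2\exp\Big(-\frac{x^2}{72\sum_{j\in\mathcal T}m_j^{-1}}\Big).$$

For (b), let $\mathcal T$ be a single step and put $\ell=1$. For (c), let $\mathcal T=\{0,\dots,t-1\}$ and put $\ell=\min\{t,T/\gamma\}$. In the latter case, (C1) gives $m_j^{-1}\le m^{-1}\min\{j+1,T/\gamma^2\}$. In both cases,
$$\sum_{j\in\mathcal T}m_j^{-1}\le\frac{\ell^2}m,\qquad6\varepsilon|\mathcal T|\le\frac{\lambda\alpha|\mathcal T|}{2\gamma}\le\frac{\lambda\alpha\ell}2 .$$
With $x=\lambda\alpha\ell/2$, each claimed bound fails with probability at most $2\exp(-\lambda^2\alpha^2m/288)$. There are at most $2K(T+5)$ such bounds. For large $C$, their total failure probability is at most $q^{-10}/4$. $\blacksquare$

### F.3 Proof of Lemma 3

(a) Pick nodes from the two classes alternately, each time deleting the chosen node and its neighbors in the dependency graph. Each choice deletes at most $\Delta$ nodes, so $\lfloor n/(2\Delta)\rfloor$ pairs can be formed. The chosen nodes form an independent set, so their samples are mutually independent.

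(b) Generate a context by drawing the two counts from their common law and filling in independent features and noise vectors. Condition on the identities, sampled nodes and sampled features of all earlier pairs. This reveals the features of at most $r|\mathcal D|$ nodes.

The next labeled node is within total variation distance $|\mathcal D|/n$ of a uniform node of its class. The neighborhood of a uniform node meets a revealed node with probability at most $r|\mathcal D|(R+1)/n$. If it does not, all sampled features are fresh and can be coupled exactly with those of the context. Adding the two errors and averaging over the additional conditioning proves the claim. $\blacksquare$
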